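# A $d^{3/2}$ Barrier for Proper Multicovers of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicover approximates a class in many metrics at once, and it is *proper* if its elements belong to the class. The paper that introduced multicovers asked whether they can be taken proper. We answer this for constant-depth ReLU or softplus networks with width and output dimension $d$, spectral norms at most $1$, and Frobenius norms at most $R\le\sqrt d/\mathrm{polylog}(d)$. Any proper $\varepsilon$-multicover that is valid on all inputs of norm at most $\sqrt d$ has log-size $\tilde\Omega(\min\{d^2,d^{3/2}R^2/\varepsilon\})$. This is tight up to log factors once the covering networks may exceed the width and norm bounds by a large enough constant factor. For softplus, improper multicovers have log-size only $\tilde O(dR^2/\varepsilon^2)$. With $R$ in place of $R^2$, the lower bound holds already on $d$ inputs. We also obtain a polynomial gap between proper and improper learning of two-layer softplus networks under pure differential privacy.

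## 1 Introduction

An ordinary cover can be moved inside the set it covers at the price of doubling its radius. Multicovers, introduced in *A Multicover Approach to Neural Networks Sample Complexity* (henceforth [MC]), do not admit this argument, because the point that approximates a given element changes with the metric.

In [MC], multicovers are used to recover a theorem of Daniely & Granot (2019). Let $\mathcal N$ be the class of constant-depth softplus networks of width $d$, whose matrices have spectral norm at most $1$ and Frobenius norm at most $R$. Then $\mathcal N$ has multicovers of log-size $\tilde O(dR^2)$, which can be far below its number of parameters. The elements of these multicovers are built from sketches, medians and products, and need not be networks in $\mathcal N$. The existence of proper multicovers is left open in [MC]. In terms of compression, the question is how many bits are needed to describe a network if the decoded object must again be a network of small norm.

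We show that for $d$ outputs, $R\le\sqrt d/\mathrm{polylog}(d)$, and multicovers valid on the entire input ball, the answer is
$$\tilde\Theta\left(\min\left\{d^2,\ \frac{d^{3/2}R^2}{\varepsilon}\right\}\right)$$
at every constant depth $t\ge2$, for both softplus and ReLU. The lower bound (Theorem 3.1) applies to proper multicovers, and remains valid if the cover may exceed the width and norm bounds by any constant factor. The upper bound (Theorem 3.3) needs such a factor.

Thus, at constant accuracy, properness multiplies the bound of [MC] by $\sqrt d$ until it reaches the number of parameters. For $R=d^{1/4}$, an improper multicover has log-size $\tilde O(d^{3/2})$, while a proper one is no better than writing down all the weights.

The phenomenon also appears on small samples and with a single output.

- On a fixed sample of at most $d$ inputs we prove the lower bound with $R$ in place of $R^2$ (Theorem 3.4). For $R=O(1)$ it matches the upper bound.
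- For two-layer networks with one output and any non-affine Lipschitz activation, the answer on the entire ball, at small constant accuracy and with the same constant slack, is $\tilde\Theta(d^{3/2}R)$ (Theorems 3.3 and 3.5). Appendix B applies this to private learning.

Proofs that are not given in the text are in Appendix A.

### 1.1 Proper covers and proper multicovers

We begin with the simplest obstruction. The ball of radius $2$ in $\mathbb R^d$ has a $1$-multicover of size $\mathrm{poly}(d)$ [MC, Lemma 2.5].

**Claim 1.** *Every proper $1$-multicover of this ball has at least $e^{d/8}$ points.*

*Proof.* For a unit vector $\theta$, covering $2\theta$ in the metric of $\theta\theta^\top$ requires a point $\check x$ with $\langle\check x,\theta\rangle\ge1$. A fixed $\check x$ of norm at most $2$ satisfies this for at most an $e^{-d/8}$ fraction of the sphere. $\square$

This argument does not carry over to the $d^2$ weights of a network. Different weights can compute similar functions, and Theorem 3.3 exploits this to get below $d^2$. A lower bound must also exclude covers in which one neuron does the work of many neurons of the target. That is the purpose of Lemma 3.2.

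## 2 Proper Multicover

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The depth $t\ge2$, the Lipschitz activation $\rho$ and the slack $\lambda\ge1$ are fixed, and all constants, including those in $\lesssim$, may depend on them. Tildes hide powers of $\log d$. We assume that $d$ is large enough, $1\le R\le\sqrt d$ and $1/d\le\varepsilon\le1$. A *random frame* is a uniformly distributed matrix with orthonormal columns.

### 2.2 Basic definitions

Inputs lie in the ball $\mathcal B\subset\mathbb R^d$ of radius $\sqrt d$. Let $\mathcal N_\lambda$ be the class of networks $W_t\circ\rho\circ\cdots\circ\rho\circ W_1:\mathcal B\to\mathbb R^d$ with hidden widths at most $\lambda d$ and
$$\|W_s\|\le\lambda,\qquad\|W_s\|_F\le\lambda R .$$
Put $\mathcal N=\mathcal N_1$. Define $\mathcal N^{\rm sc}_\lambda$ and $\mathcal N^{\rm sc}$ in the same way, with $t=2$ and one output. All hidden vectors of these networks have norm $O(\sqrt d)$.

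A *test* is a distribution $\mathcal T$ over pairs $(x,u)$, where $x\in\mathcal B$ and $u$ is a unit vector in the output space. Let $\|h\|_{\mathcal T}^2=\mathbb E\langle u,h(x)\rangle^2$. A set of functions is an *$\varepsilon$-multicover* of a class if it is an $\varepsilon$-cover in $\|\cdot\|_{\mathcal T}$ for every test.

If only tests supported on $x_1,\dots,x_m$ are allowed, this is the definition in [MC, Section 3.1]. Indeed, the matrices $\mathbb E[uu^\top1_{x=x_j}]$ range over all sequences of PSD matrices of total trace $1$.

We denote by $M_\lambda(\mathcal N,\varepsilon)$ the least size of an $\varepsilon$-multicover of $\mathcal N$ that is contained in $\mathcal N_\lambda$, and similarly for $\mathcal N^{\rm sc}$. Proper multicovers correspond to $\lambda=1$. The version for the worst sample of $m$ points is $M_\lambda(\mathcal N,m,\varepsilon)$, and it is at most $M_\lambda(\mathcal N,\varepsilon)$.

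A random vector $X$ is an *$\varepsilon$-estimator* of $z$ if $\mathbb E\langle u,X-z\rangle^2\le\varepsilon^2$ for all unit $u$. A random function is an $\varepsilon$-estimator of $f$ if this holds at every input. By averaging, a set that supports an $\varepsilon$-estimator of each function in a class is an $\varepsilon$-multicover of it.

The bound of [MC] depends on $\log m$. The following variant does not, so it is the baseline for our results on the entire ball. Recall that $\rho$ is *strongly bounded* if $\|\rho^{(q)}\|_\infty\le q!K^q$ for some $K\geq 1$ and all $q\ge1$. Softplus is an example (Daniely & Granot, 2019).

**Proposition 2.1.** *For strongly bounded $\rho$, both $\mathcal N$ and $\mathcal N^{\rm sc}$ have improper $\varepsilon$-multicovers of log-size $\tilde O(dR^2/\varepsilon^2)$.*

### 2.3 Some preliminary lemmas

**Lemma 2.2.** *Let $U$ be a random $d\times k$ frame, $k<d$, and let $A$ have $d$ columns. If $h\ge2\sqrt{k/d}\,\|A\|_F$, then*
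$$\Pr(\|AU\|_F\ge h)\le\exp(-cdh^2/\|A\|^2).$$

**Lemma 2.3.** *Let $p=\lceil\log d\rceil$ and let $\chi_i$ be $2p$-wise independent uniform signs. Let $M_i$ be matrices with at most $d^3$ rows and columns, such that $\|\sum_iM_i^\top M_i\|\le v^2$ and $\|\sum_iM_iM_i^\top\|\le v^2$. Then $\mathbb E\|\sum_i\chi_iM_i\|\lesssim v\sqrt{\log d}$.*

Given positive integers $n_1,\dots,n_d$, a *duplication matrix* $J$ is drawn as follows. Independently for each $i$, it contains $n_i$ copies of the row $e_i^\top$ with probability $1/n_i$, and no copy otherwise. Note that $\rho(Jz)=J\rho(z)$. Also, $J^\top J$ is diagonal, with independent entries of mean $1$ and variance $n_i-1$.

**Lemma 2.4.** *If $A$ has rows $a_1,\dots,a_d$, then $\mathbb E\|JA\|_F^2=\|A\|_F^2$ and*
$$\mathbb E\|JA\|^2\le3\|A\|^2+\ln d\cdot\max_{i:\,n_i>1}n_i\|a_i\|^2 .$$

### 2.4 ReLU-like activations and parity gates

**Definition 2.5.** A Lipschitz function $\rho$ is *ReLU-like* if

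1. $\rho(z)-\rho(-z)=z$;
2. $|\rho(z)-\max(z,0)|\le Ce^{-|z|/C}$ for some $C$;
3. its right derivative $\rho'$ exists everywhere and has bounded variation.

ReLU, softplus and swish are ReLU-like. By item 1, a layer with pre-activations $(z,-z)$ transmits the vector $z$. We call this an *identity layer*.

Let $T=\log^2d$, $\ell=O(\log^2d)$, $c_0=1$ and $c_j=2(-1)^j$ for $j\ge1$. A *parity gate* is the following combination of $2(\ell+1)$ neurons:
$$\Gamma(z,\zeta)=\sum_{j=0}^{\ell}c_j\left[\rho\big(T(z-j+\tfrac12)+\zeta\big)-\rho\big(T(z-j+\tfrac12)\big)\right].$$

**Lemma 2.6.** *For ReLU-like $\rho$, $z\in\{0,\dots,\ell\}$ and $|\zeta|\le T/4$, we have $|\Gamma(z,\zeta)-(-1)^z\zeta|\le d^{-\omega(1)}$.*

*Proof.* For ReLU the bracket equals $\zeta\cdot1_{j\le z}$, and $\sum_{j\le z}c_j=(-1)^z$. All arguments of $\rho$ have absolute value at least $T/4$, so item 2 gives the general case. $\square$

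## 3 Proper Multicover for Neural Networks

### 3.1 The lower bound

**Theorem 3.1.** *Let $\rho$ be ReLU-like and $R\le\sqrt d/\log^{13}d$. For every constant $\lambda\ge1$,*
$$\log M_\lambda(\mathcal N,\varepsilon)=\tilde\Omega\left(\min\{d^2,\ d^{3/2}R^2/\varepsilon\}\right).$$

The hard networks read $k\approx\min\{d,R^2\sqrt d/\varepsilon\}$ random directions of the input. They multiply these by pseudorandom signs, which are computed from a few other input coordinates, and sum them in about $R^2$ blocks. We show that a covering network must be correlated with almost as many directions. Each of them costs about $d$ bits.

The main step says that neurons which are shared between many groups of directions are of little use. We use the following setting.

- The numbers $B,n,k$ are powers of two with $B\le R^2$ and $R^2/\delta^2\le n\le k\le d$, where $0<\delta\le1$.
- The set $[k]$ is partitioned into $B$ equal *blocks*, and also into *groups* of size $n$, each a union of blocks.
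- We write $b(i)$ for the block of $i$, and $\beta(i),\beta(b)$ for the groups containing $i$ and $b$.
- For $\chi\in\mathbb R^k$, the vector $\chi^b$ agrees with $\chi$ on block $b$ and is zero elsewhere.
- For a matrix $A$ with $k$ columns, $A_\beta$ consists of the columns in group $\beta$.

**Lemma 3.2.** *Let $\rho$ be ReLU-like. Let $V$ have columns $v_l$ and $W$ have rows $w_l$, where both matrices have $O(d)$ rows and columns, $\|V\|\lesssim1$, and $\|V\|_F,\|W\|_F\lesssim R$. Let $A$ have the same number of rows as $W$, and $k$ columns. Assume that for every group $\beta$,*
$$\|A_\beta\|\lesssim R/\sqrt k\qquad\text{and}\qquad\|e_l^\top A_\beta\|\le\delta\|w_l\|\ \text{ for all }l .$$
*Let $\chi\in\{\pm1\}^k$ be as in Lemma 2.3. Let $D_\beta=\mathrm{diag}\big(\rho'(z_l+\tau_{l\beta})\big)$, where the $\tau_{l\beta}$ are fixed and the $z_l$ are random variables that may depend on $\chi$. Then*
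$$\mathbb E\sum_b\|VD_{\beta(b)}A\chi^b\|\lesssim\delta R^2\log^{3/2}d .$$

*Proof.* For each outcome there are unit vectors $r_b$ such that the sum equals
$$\sum_l\sum_\beta\rho'(z_l+\tau_{l\beta})\,Y_{l\beta},\qquad Y_{l\beta}=\sum_{i\in\beta}\chi_iA_{li}\langle v_l,r_{b(i)}\rangle .$$
The concatenation $r=(r_b)_b$ has norm $\sqrt B\le R$.

We first remove $\rho'$. For each $l$, order the groups by $\tau_{l\beta}$, and let $\mathcal I_l$ be the dyadic intervals of this order. These are not random. With $L=1+\log_2(k/n)$, every group lies in $L$ intervals, and every prefix is a disjoint union of at most $L$ intervals. Since $\rho'$ has bounded variation, summation by parts gives
$$\Big|\sum_\beta\rho'(z_l+\tau_{l\beta})Y_{l\beta}\Big|\lesssim\max_{\text{prefix }I}\Big|\sum_{\beta\in I}Y_{l\beta}\Big|\le\sqrt L\,\Big(\sum_{I\in\mathcal I_l}\Big(\sum_{\beta\in I}Y_{l\beta}\Big)^2\Big)^{1/2}.$$

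Put $\mu_l^2=(\|v_l\|^2+\|w_l\|^2)/R^2$ and discard the indices with $\mu_l=0$. Then $\sum_l\mu_l^2\lesssim1$. Define fixed matrices $M_i$, with rows indexed by the pairs $(l,I)$, by
$$(M_ir)_{l,I}=1_{\beta(i)\in I}\,A_{li}\langle v_l,r_{b(i)}\rangle/\mu_l .$$
By Cauchy–Schwarz over $l$,
$$\sum_b\|VD_{\beta(b)}A\chi^b\|\lesssim\sqrt L\,R\,\Big\|\sum_i\chi_iM_i\Big\|. \tag{1}$$

It remains to bound the two variances in Lemma 2.3. For any $r$, the bound on the rows of $A_\beta$ gives
$$\sum_i\|M_ir\|^2\le L\delta^2R^2\sum_b\sum_l\langle v_l,r_b\rangle^2\lesssim L\delta^2R^2\|r\|^2 .$$
For any $\phi=(\phi_{l,I})$, let $\bar\phi_{l\beta}=\sum_{I\ni\beta}\phi_{l,I}$. Then $\sum_l\bar\phi_{l\beta}^2\le L\|\phi\|^2$ for each $\beta$. Using $\|v_l\|\le R\mu_l$,
$$\sum_i\|M_i^\top\phi\|^2=\sum_\beta\sum_{i\in\beta}\Big\|\sum_lA_{li}\bar\phi_{l\beta}\frac{v_l}{\mu_l}\Big\|^2\le\sum_\beta\|A_\beta\|^2R^2L\|\phi\|^2\lesssim\frac{LR^4}{n}\|\phi\|^2 .$$
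As $n\ge R^2/\delta^2$, both variances are $O(L\delta^2R^2)$. Lemma 2.3 and (1) finish the proof. $\square$

*Proof of Theorem 3.1.* **Parameters.** Let $\delta=\log^{-4}d$. Let $B$ and $k$ be the largest powers of two with
$$B\le R^2,\qquad k\le\min\{d,R^2\sqrt d/\varepsilon\}/\log^{13}d .$$
Let $n$ be the least power of two with $n\ge\max\{k/B,R^2/\delta^2\}$. The assumption on $R$ gives $n\le k$. Fix blocks and groups as above.

Let $p=\lceil\log d\rceil$ and $\ell=2p\log_2k+1=O(\log^2d)$. Choose greedily $s_1,\dots,s_k\in\{0,1\}^\ell$, any $2p$ of which are linearly independent over $\mathbb F_2$. For uniform $a\in\{0,1\}^\ell$, the signs $\chi_i=(-1)^{\langle s_i,a\rangle}$ are $2p$-wise independent. Put
$$\kappa=\frac1{3\sqrt{\ell+1}},\qquad\sigma=\frac{2^{t+1}\varepsilon\sqrt k}{\kappa^2R}.$$
Then $\sigma^2n\lesssim\log^4d\cdot\max\{\varepsilon^2k^2/R^4,\ k\log^8d\}=o(d)$.

**The targets.** We use inputs $x=(x',x'')$ with
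$$x'=\sqrt{\tfrac{d}{2(\ell+1)}}\,(a,1),\qquad x''\in\mathbb R^{d-\ell-1}.$$
Let $U$ be a $(d-\ell-1)\times k$ frame with columns $u_i$. The network $f_U$ has $B$ nonzero outputs,
$$f_U(x)_b=2^{2-t}\kappa\sqrt{B/k}\,\sum_{i\in b}\Gamma\Big(\langle s_i,a\rangle,\ \frac{\kappa R}{\sqrt k}\langle u_i,x''\rangle\Big).$$
All pre-activations in the gates are linear in $x$. We check that $f_U\in\mathcal N$.

- The first layer has $2k(\ell+1)\le d$ neurons.
- Its weights on $x'$ have squared Frobenius norm $O(kT^2\ell^4/d)=o(1)$.
- Its weights on $x''$ have Frobenius norm $R/3$ and spectral norm $R/(3\sqrt k)\le1/3$.
- Without the factor $2^{2-t}$, the second matrix has $B$ nonzero rows, of disjoint supports and of norm at most $1$.
- Appending $t-2$ identity layers, each scaled to spectral norm $1$, produces the factor $2^{2-t}$. Their Frobenius norms are at most $\sqrt B$.

**The tests.** Draw $b$ and $a$ uniformly. Draw $y\in\mathbb R^k$ that is standard Gaussian on the group $\beta(b)$ and zero elsewhere. The test $\mathcal T_U$ uses the direction $e_b$ and the input with $x''=\sigma Uy$. If this input is outside $\mathcal B$, it is replaced by $0$.

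Except with probability $d^{-\omega(1)}$, the input is in $\mathcal B$, because $\sigma^2n=o(d)$ and $n\ge\log^8d$. The second arguments of the gates have standard deviation $O(\log d)$, so with the same probability Lemma 2.6 applies to all of them. On these events,
$$f_U(x)_b=8\varepsilon\sqrt{B/k}\,\langle\chi^b,y\rangle\pm d^{-\omega(1)}.$$

Fix $g\in\mathcal N_\lambda$ and suppose that $\|g-f_U\|_{\mathcal T_U}\le\varepsilon$. View $g$ as a function on all of $\mathbb R^d$. All the fourth moments involved are $\mathrm{poly}(d)$, so the exceptional events are negligible. Hence, without replacing any input,
$$\mathbb E\Big(g(x)_b-8\varepsilon\sqrt{B/k}\,\langle\chi^b,y\rangle\Big)^2\le4\varepsilon^2 . \tag{2}$$
We show that (2) holds for very few frames $U$.

**Discarding some directions.** Write $g(x)=\Phi\big(V\rho(W'x'+Wx'')\big)$, where $V$ is the second matrix of $g$ and $\Phi$ is $O(1)$-Lipschitz. Let $P$ project onto the top $j=\lfloor\delta^2k/4\rfloor$ right singular vectors of $W$. It does not depend on $U$.

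In each group $\beta$, mark the right singular vectors of $PU_\beta$ with singular value above $\delta$, and those of $WPU_\beta$ with singular value above $2\lambda R/\sqrt k$. Since $\|PU\|_F^2\le j$ and $\|WPU\|_F\le\lambda R$, at most $k/4+k/4$ vectors are marked in total.

Let $\Pi$ project onto their orthogonal complement in $\mathbb R^k$. It is block diagonal with respect to the groups, and $\mathrm{Tr}\,\Pi\ge k/2$. The matrix $A=WPU\Pi$ satisfies the assumptions of Lemma 3.2.

**The Jacobian must be large.** Let $\psi=\sqrt{B/k}\,\langle\Pi\chi^b,y\rangle$. Then $\mathbb E\psi^2\le1$, and by pairwise independence
$$\mathbb E\big[\psi\cdot\sqrt{B/k}\,\langle\chi^b,y\rangle\big]=\mathrm{Tr}\,\Pi/k\ge1/2 .$$
So (2) gives $\mathbb E[g(x)_b\,\psi]\ge2\varepsilon$. Gaussian integration by parts in $y$, and the Lipschitz property of $\Phi$, yield
$$2\varepsilon\lesssim\frac{\sigma}{\sqrt{Bk}}\ \mathbb E\sum_b\|VD_{\beta(b)}WU\Pi\chi^b\| .$$
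Here $D_\beta=\mathrm{diag}\,\rho'(W'x'+\sigma WU_\beta y_\beta)$, and the $y_\beta$ are standard Gaussian vectors independent of $a$. The derivatives used exist for almost every $y$. By the choice of $\sigma$,
$$\mathbb E\sum_b\|VD_{\beta(b)}WU\Pi\chi^b\|\gtrsim\frac{R^2}{\log^2d}. \tag{3}$$

**Conclusion.** Split $W=WP+W(I-P)$. Conditioning on the $y_\beta$ and applying Lemma 3.2, the first term contributes $O(\delta R^2\log^{3/2}d)=o(R^2/\log^2d)$ to (3). By pairwise independence and Cauchy–Schwarz, the second contributes $O(\sqrt B\,\|W(I-P)U\|_F)$. Therefore
$$\|W(I-P)U\|_F\gtrsim R/\log^2d .$$
The matrix $W(I-P)$ has Frobenius norm at most $\lambda R$ and spectral norm at most $\lambda R/\sqrt j$. Since $k\le d/\log^{13}d$, Lemma 2.2 applies. It shows that a random frame satisfies the last inequality with probability at most $\exp(-c\,dj/\log^4d)$.

A multicover must contain such a $g$ for every $U$. Its log-size is therefore at least $c\,dj/\log^4d=\tilde\Omega(dk)$. $\square$

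### 3.2 A matching upper bound

**Theorem 3.3.** *For every Lipschitz $\rho$ there is $\lambda_0=\lambda_0(t,\rho)$ such that for $\lambda\ge\lambda_0$,*
$$\log M_\lambda(\mathcal N,\varepsilon)=\tilde O\big(\min\{d^2,d^{3/2}R^2/\varepsilon\}\big),\qquad\log M_\lambda(\mathcal N^{\rm sc},\varepsilon)=\tilde O\big(d^{3/2}R/\varepsilon\big).$$

We estimate each network by a random network of low rank. The usual analysis of truncated singular values requires rank $dR^2/\varepsilon^2$, which is useless. We truncate at a much lower rank and repair the error with a sample of the original neurons. Sampled neurons are duplicated instead of reweighted, which preserves the norms.

*Proof.* In this proof, constants depend only on $t$ and $\rho$. Fix a network $f$, and pad its hidden layers to width $d$. Put $R_s=R$ for all $s$, except that $R_2=1$ for $\mathcal N^{\rm sc}$. Thus $\|W_s\|_F\le R_s$. Let
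$$k=\Big\lceil\max_{s<s'}R_sR_{s'}\cdot\sqrt{d\ln d}\,/\varepsilon\Big\rceil .$$
We construct an $O(\varepsilon)$-estimator of $f$ that takes values in the class with slack $\lambda_0$, and whose matrices have rank $O(\min\{k,d\})$. If $k\ge d$, we use $f$ itself. So assume $k<d$, which implies $R_s^2\le k$.

**Truncation.** Write $W_s=L_s+E_s$, where $L_s$ is the best approximation of rank $k$. Then $\|E_s\|\le R_s/\sqrt k$. Both $L_s$ and $E_s$ can be obtained from $W_s$ by an orthogonal projection on either side. Fix an input, and let $z_s$ and $\bar z_s$ be the pre-activations of the networks with matrices $W_s$ and $L_s$ respectively. By induction,
$$\|z_s-\bar z_s\|\lesssim\max_{s'\le s}R_{s'}\sqrt{d/k}. \tag{4}$$

**Sampling.** In hidden layer $s$, let neuron $i$ have incoming row $w_i$ and outgoing column $v_i$. Set
$$q_i=k\Big(\frac{\|w_i\|^2}{R_s^2}+\frac{\|v_i\|^2}{R_{s+1}^2}+\frac1d\Big),\qquad n_i=\max\{1,\lfloor1/q_i\rfloor\}.$$
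Then $\sum_i1/n_i\le2\sum_iq_i\le6k$ and $n_i\le d/k$. Whenever $n_i>1$,
$$n_i\|w_i\|^2\le R_s^2/k,\qquad n_i\|v_i\|^2\le R_{s+1}^2/k . \tag{5}$$
Draw independent duplication matrices $J_s$ with these parameters, and let $D_s=J_s^\top J_s$. Define $\hat z_1=z_1$ and
$$\hat z_{s+1}=W_{s+1}\big[\rho(\bar z_s)+D_s\Delta_s\big],\qquad\Delta_s=\rho(\hat z_s)-\rho(\bar z_s).$$
Then
$$\hat z_{s+1}-z_{s+1}=W_{s+1}(\rho(\hat z_s)-\rho(z_s))+W_{s+1}(D_s-I)\Delta_s .$$
Since $\Delta_s$ is independent of $D_s$, (5) bounds the second moment of the last term by $(R_{s+1}^2/k)\,\mathbb E\|\Delta_s\|^2$. Together with (4), this gives
$$\mathbb E\|\hat z_{s+1}-z_{s+1}\|^2\lesssim\mathbb E\|\hat z_s-z_s\|^2+\varepsilon^2 .$$
Hence $\mathbb E\|\hat z_t-f(x)\|^2\lesssim\varepsilon^2$.

**The output layer.** The vector $\hat z_t$ still uses the full matrix $W_t$. Dropping the subscript $t-1$, define
$$\begin{aligned}\hat f(x)&=\hat z_t+E_t(D-I)\big(\rho(\bar z)-\rho(\mathbf 0)\big)\\&=L_t\rho(\bar z)+W_tD\rho(\hat z)-L_tD\rho(\bar z)-E_t(D-I)\rho(\mathbf 0).\end{aligned}$$
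We have $|\bar z_i|\lesssim\|w_i\|\sqrt d$. So, by (5), the second moment of the added term in a unit direction $u$ is at most a constant times
$$\sum_i(n_i-1)\|w_i\|^2d\,(E_t^\top u)_i^2\le\frac{R_{t-1}^2d}{k}\cdot\frac{R_t^2}{k}\le\varepsilon^2 .$$
Thus $\hat f$ is an $O(\varepsilon)$-estimator of $f$.

**Norms and ranks.** The function $\hat f$ is a network of depth $t$ whose $s$-th hidden layer has pre-activations $(\bar z_s,J_s\bar z_s,J_s\hat z_s,\mathbf 0)$. Up to sign, its matrices consist of a bounded number of the following blocks:

- for $s<t$: $L_s$, $J_sL_s$, $J_sW_s$ and, if $s>1$, $J_sW_sJ_{s-1}^\top$;
- for $s=t$: $L_t$, $L_tJ^\top$, $W_tJ^\top$ and $E_t(D-I)\mathbf 1\mathbf 1^\top/d$.

Each block has expected squared Frobenius norm at most $R_s^2$. For the last block the bound is $R_t^2/k\le1$, by (5).

By Lemma 2.4 and (5), both $\mathbb E\|J_sW_s\|^2$ and $\mathbb E\|W_sJ_{s-1}^\top\|^2$ are $O(1)$. The same follows with $L_s$ in place of $W_s$. Row $i$ of $W_sJ_{s-1}^\top$ always has squared norm at most $(d/k)\|w_i\|^2$. So Lemma 2.4, applied conditionally on $J_{s-1}$, gives
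$$\mathbb E\|J_sW_sJ_{s-1}^\top\|^2\lesssim1+\frac{dR_s^2\ln d}{k^2}\lesssim1 .$$
Finally, $J_s$ has $d$ rows in expectation and expected rank at most $6k$.

By Markov's inequality, with probability at least $1/2$ all these quantities are within a constant factor of their bounds. On this event $\hat f$ lies in the class with slack $\lambda_0$, and its matrices have rank $O(k)$. The event does not depend on the input. Conditioning on it at most doubles the second moments, and gives the required estimator.

**Discretization.** The $N\times N$ matrices of rank at most $q$ and unit Frobenius norm have an $\eta$-net of size $(9/\eta)^{(2N+1)q}$ (Candès & Plan, 2011, Lemma 3.1). On the class with slack $\lambda_0$, the map from weights to functions is $O(\sqrt d)$-Lipschitz in the uniform norm. Hence a maximal $\varepsilon$-separated set of the low-rank networks in this class has log-size $O(d\min\{k,d\}\log d)$. It supports an $O(\varepsilon)$-estimator of every $f$. Rescaling $\varepsilon$ by a constant proves the theorem. $\square$

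### 3.3 Small samples

The inputs in Theorem 3.1 depend on the target. The next bound uses one fixed sample, as in [MC].

**Theorem 3.4.** *Let $\rho$ be ReLU-like. There is a constant $C$ such that for $R\le\sqrt d/\log^Cd$ and every constant $\lambda\ge1$,*
$$\log M_\lambda(\mathcal N,d,\varepsilon)=\tilde\Omega\big(\min\{d^2,\ d^{3/2}R/\varepsilon\}\big).$$

Here the random frame is placed in the outputs. The outputs of a covering network form a matrix of small nuclear norm, and such a matrix fits few frames.

### 3.4 A single output

The next bound loses no log factors, holds for a bounded loss, and restricts only the first layer of the cover.

**Theorem 3.5.** *Let $\rho$ be Lipschitz and not affine. There are $\varepsilon_0,c>0$, depending only on $\rho$, such that the following holds whenever $R\le\check R\le c\,d^{1/4}\sqrt R$. There are a random target $f_U\in\mathcal N^{\rm sc}$ and a random distribution $\mathcal D_U$ on $\mathcal B$ such that every function $g(x)=\Phi(Wx)$, with $\Phi$ $1$-Lipschitz and $\|W\|_F\le\check R$, satisfies*
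$$\Pr_U\Big(\mathbb E_{x\sim\mathcal D_U}\min\{1,|f_U(x)-g(x)|\}\le\varepsilon_0\Big)\le\exp\big(-c\,d^{3/2}R^3/\check R^2\big).$$

Networks in $\mathcal N_\lambda^{\rm sc}$ have this form with $\check R=O(R)$. So if $R/\sqrt d$ is below a small constant, then $\log M_\lambda(\mathcal N^{\rm sc},\varepsilon_0)\gtrsim d^{3/2}R$. This matches Theorem 3.3.

## 4 Related Work

Table 1 compares the bounds. The improper bound is due to Daniely & Granot (2019) and [MC].

Table 1: Log-size of multicovers for softplus, small constant $\varepsilon$ and $R\le\sqrt d/\mathrm{polylog}(d)$. The lower bounds also hold for $\lambda=1$.

| Setting | Improper | Constant slack $\lambda\ge\lambda_0$ |
|---|---|---|
| $d$ outputs, all inputs | $\tilde O(dR^2)$ | $\tilde\Theta(\min\{d^2,d^{3/2}R^2\})$ |
| $d$ outputs, $d$ inputs | $\tilde O(dR^2)$ | $\tilde\Omega(d^{3/2}R)$ and $\tilde O(d^{3/2}R^2)$ |
| Two layers, one output, all inputs | $\tilde O(dR^2)$ | $\tilde\Theta(d^{3/2}R)$ |

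Daniely & Katzhendler (2022) separate approximate description length from ordinary covering numbers for vector-valued classes. Their results place no restriction on the decoded function.

Compression of networks was used for generalization by Arora et al. (2018), and truncation of singular values by Magen & Shamir (2023), among others. The closest work to Theorem 3.3 is Shamir (2026). It samples neurons layer by layer with probabilities based on weight norms, following Drineas et al. (2006), and its bound also involves products of two Frobenius norms. That cover is built for one empirical metric. It projects the input onto principal directions of the sample, modifies the activations, and does not preserve the norm bounds. Our cover must serve all metrics with networks of bounded norm, which leads to the truncated baseline, the duplication, and the treatment of the output layer.

The dyadic decomposition in Lemma 3.2 is the classical Rademacher–Menshov argument.

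For one output, a multicover on the entire domain is a real-valued version of a *representation* in private learning (Beimel et al., 2010; 2014). Those works separate proper from improper private learning for point functions. For linear classes, Bassily et al. (2022) leave the norm ball in order to avoid the dimension dependence proved by Bassily et al. (2014). They also give private upper bounds for neural networks. We are not aware of earlier bounds of order $d^{3/2}$ for the problems studied here.

## 5 Future Directions

Theorem 3.3 needs constant slack, and we do not know whether $\lambda=1$ costs more. On samples of polynomial size, a factor of $R$ separates our bounds. For one output and depth at least three, the dependence on $R$ is also open.

## A Omitted Proofs

### A.1 Preliminary lemmas

*Proof of Lemma 2.2.* The function $U\mapsto\|AU\|_F$ is $\|A\|$-Lipschitz in the Frobenius norm, and $\mathbb E\|AU\|_F^2=(k/d)\|A\|_F^2$. A $1$-Lipschitz function on $SO(d)$ exceeds its mean by $h$ with probability at most $e^{-cdh^2}$ (Meckes, 2019, Theorem 5.17). Apply this to the first $k$ columns. $\square$

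*Proof of Lemma 2.3.* Let $M=\sum_i\chi_iM_i$. For independent signs, the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991) gives
$$\big(\mathbb E\,\mathrm{Tr}(MM^\top)^p\big)^{1/2p}\lesssim\sqrt p\,(d^3)^{1/2p}\,v .$$
The trace is a polynomial of degree $2p$ in the signs, so $2p$-wise independence suffices. $\square$

*Proof of Lemma 2.4.* The first claim follows from $\mathbb EJ^\top J=I$. For the second, $(JA)^\top JA$ is a sum of independent PSD matrices on a space of dimension at most $d$. The terms with $n_i=1$ are deterministic, and their sum has norm at most $\|A\|^2$. For the others use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1): if $\|X_i\|\le b$, then $\mathbb E\|\sum X_i\|\le(e-1)\|\sum\mathbb EX_i\|+b\ln d$. $\square$

### A.2 Improper multicovers on the entire ball

*Proof of Proposition 2.1.* This is the argument of Daniely & Granot (2019) and [MC], except that the median is only required to be accurate at each input with high probability.

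Call a class of maps with values of norm $O(\sqrt d)$ *compressible* if, for every $0<\varepsilon\le1$, its members have $\varepsilon$-estimators in a common set of log-size $dR^2\,\mathrm{polylog}(d/\varepsilon)/\varepsilon^2$. The identity map is compressible. We show that each layer preserves this property.

*Linear layers.* By [MC, Lemmas 2.4 and 2.5], matrices of Frobenius norm at most $R$, viewed as vectors, have $(\varepsilon/\sqrt d)$-estimators in a set of log-size $O(dR^2\log d/\varepsilon^2)$. Let $W+E$ be such an estimator of $W$, and let $h+e$ be an independent $\varepsilon$-estimator of $h$. Each of $We$, $Eh$ and $Ee$ has second moment $O(\varepsilon^2)$ in every unit direction.

*Activations.* Suppose two vectors have sup norms at most $\Delta_1,\Delta_2$, and have independent $\varepsilon_1$- and $\varepsilon_2$-estimators. Expanding the elementwise product of the estimators shows that it is a $(\Delta_1\varepsilon_2+\Delta_2\varepsilon_1+\varepsilon_1\varepsilon_2)$-estimator of the product.

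Let $k=\lceil\log_2(d/\varepsilon)\rceil$. Let $z$ be the coordinatewise median of $N=Ck$ independent $\frac1{32K}$-estimators of $h$. Let $X_1,\dots,X_k$ be further independent $\varepsilon'$-estimators, with $\varepsilon'=\varepsilon/(8K)$. Use the estimator
$$Z=\sum_{q=0}^k\frac{\rho^{(q)}(z)}{q!}\prod_{i\le q}(X_i-z).$$
Fix an input and put $\Delta=\|z-h\|_\infty$. Given $z$, the product rule and Taylor's theorem show that $Z$ estimates $\rho(h)$ with error at most
$$\sum_{q=1}^kK^q\big((\Delta+\varepsilon')^q-\Delta^q\big)+\sqrt d\,(K\Delta)^{k+1}.$$
This is at most $\varepsilon/2$ if $\Delta\le1/(8K)$, and at most $(k+\sqrt d)(1+K\Delta)^{k+1}$ in general.

By the median bound [MC, Lemma 2.1], $\Pr(\Delta>r/(32K))\le d(2/r)^N$. Summing over $r=4,8,16,\dots$, the event $\Delta>1/(8K)$ contributes at most $\varepsilon^2/2$ to the second moment when $C$ is large. So $Z$ is an $\varepsilon$-estimator, and it is determined by $O(k)$ estimators of $h$. $\square$

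### A.3 Small samples

**Claim 2.** *Let $\rho$ be ReLU-like and $\kappa=\log^{-C}d$ for a large enough constant $C$. For every power of two $k\le\kappa d$ there are $k$ inputs on which $\mathcal N$ realizes every output matrix $Y\in\mathbb R^{d\times k}$ with $\|Y\|\le\kappa\sqrt d$ and $\|Y\|_F\le\kappa R\sqrt d$.*

*Proof.* Let $\ell=\log_2k$, and use the inputs $\sqrt{d/(\ell+1)}\,(a,1,0,\dots,0)$ for $a\in\{0,1\}^\ell$. Pass the first $\ell+1$ coordinates through $t-2$ identity layers of Frobenius norm at most $1$. This shrinks them by a factor $O(\ell^{t/2})$.

In the last hidden layer, place $q=\lfloor\kappa d/k\rfloor$ copies of the gate $\Gamma(\langle s,a\rangle,1)$ for each $s\in\{0,1\}^\ell$. The layer has $O(\kappa d\ell)$ neurons, and its matrix has squared Frobenius norm $\kappa\cdot\mathrm{polylog}(d)\le1$.

By Lemma 2.6, the matrix $H=(\Gamma(\langle s,a\rangle,1))_{s,a}$ is within $d^{-\omega(1)}$ of a Hadamard matrix, so $\|H^{-1}\|\le2/\sqrt k$. The matrix $S$ that forms the gates from the neurons and averages their copies has norm $O(\sqrt{\ell/q})$. Take $W_t=YH^{-1}S$. Its spectral and Frobenius norms are at most $O(\sqrt{\ell/(\kappa d)})$ times those of $Y$, so they are at most $1$ and $R$. $\square$

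*Proof of Theorem 3.4.* Assume $R\le\kappa^3\sqrt d/2$. Let $k$ be the largest power of two with $k\le\kappa^3\min\{d,R\sqrt d/\varepsilon\}$, so that $k\ge R^2$. Put $\gamma=\kappa R\sqrt{d/k}$. By Claim 2, $\gamma U$ is realized for every $d\times k$ frame $U$. Test it with a uniform input and an independent uniform column of $U$.

Let $Y$ be the output matrix of some $g\in\mathcal N_\lambda$. If $g$ is $\varepsilon$-close to the target in this test, then
$$\|Y^\top U-\gamma I\|_F\le\varepsilon k\le\gamma\sqrt k/4 .$$
Now $Y$ is the product of the last matrix of $g$ and the matrix of its hidden vectors. So its nuclear norm is $O(R\sqrt{dk})=O(\gamma k/\kappa)$. Removing the top $k/4$ singular values gives $Y^\top=A'+A$ with
$$\mathrm{rank}\,A'\le k/4,\qquad\|A\|\lesssim\gamma/\kappa,\qquad\|A\|_F\lesssim\gamma\sqrt k/\kappa .$$
Since $\|\gamma I-A'U\|_F\ge\gamma\sqrt{3k/4}$, we get $\|AU\|_F\ge\gamma\sqrt k/2$. As $k\le\kappa^3d$, Lemma 2.2 applies, and this event has probability at most $\exp(-c\kappa^2dk)$. Hence the log-size is $\tilde\Omega(dk)$. $\square$

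### A.4 A single output

*Proof of Theorem 3.5.* Let $k$ be a multiple of $4$ between $c_1R\sqrt d/2$ and $c_1R\sqrt d$, where the small constant $c_1$ is chosen below. For small enough $c$ we have $s:=R/\sqrt k\le1$. For a random $d\times k$ frame $U$, let
$$F(y)=\frac1{\sqrt k}\sum_{i=1}^k\rho(y_i),\qquad f_U(x)=F(sU^\top x).$$
Then $f_U\in\mathcal N^{\rm sc}$. Under $\mathcal D_U$, the input is $Uy/s$ for a standard Gaussian $y$, replaced by $0$ if it is outside $\mathcal B$. By Markov's inequality, the replacement has probability at most $c_1^2$.

**The target needs many directions.** Expand $\rho=\sum_qa_qh_q$ in orthonormal Hermite polynomials. Since $\rho$ is not affine, $\nu^2:=\sum_{q\ge2}a_q^2>0$.

Let $Q$ be any orthogonal projection of rank at most $k/2$. Obtain $y'$ from $y$ by resampling $(I-Q)y$, and put $\Xi=F(y)-F(y')$. As $y_i$ and $y'_j$ have correlation $Q_{ij}$,
$$\mathbb E\,\Xi^2=2\sum_{q\ge1}a_q^2\Big(1-\frac1k\sum_{i,j}Q_{ij}^q\Big)\ge\nu^2 .$$
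Here we used $\sum Q_{ij}\le k$, and $\sum|Q_{ij}|^q\le\|Q\|_F^2\le k/2$ for $q\ge2$.

Since $F$ is $O(1)$-Lipschitz, $\mathbb E\,\Xi^4=O(1)$. By the Paley–Zygmund inequality, $\Pr(|\Xi|\ge\nu/2)\ge8p_0$ for some $p_0=p_0(\rho)>0$. Choose $c_1,\eta>0$ with $c_1^2\le p_0$ and $32\eta^2/\nu^2\le4p_0$.

**An unaligned function fails.** Let $W'$ be the best approximation of $W$ of rank $k/4$, and let $E=W-W'$. Suppose that $\|EU\|_F<\eta R/2$. Let $Q$ project onto the span of the rows of $W'U$ and the top $k/4$ right singular vectors of $EU$. Then $\|WU(I-Q)\|\le\eta s$.

So, given $Qy$, the function $\varphi(y)=\Phi(WUy/s)$ is $\eta$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E(\varphi(y)-\varphi(y'))^2\le2\eta^2$. Thus $|\varphi(y)-\varphi(y')|\ge\nu/4$ with probability at most $4p_0$.

It follows that the values of $F-\varphi$ at $y$ and $y'$ differ by at least $\nu/4$ with probability at least $4p_0$. Hence $\Pr(|F(y)-\varphi(y)|\ge\nu/8)\ge2p_0$. Under $\mathcal D_U$, the error of $g$ is therefore at least $2\varepsilon_0:=p_0\min\{1,\nu/8\}$.

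**Alignment is rare.** We have shown that error at most $\varepsilon_0$ requires $\|EU\|_F\ge\eta R/2$. Now $\|E\|_F\le\check R$ and $\|E\|\le2\check R/\sqrt k$. For small $c$, the bound on $\check R$ gives $\eta R/2\ge2\check R\sqrt{k/d}$. By Lemma 2.2, the probability is at most $\exp(-c'dkR^2/\check R^2)$. $\square$

## B Private Learning and Multicover

A learner is *$\alpha$-private* if changing one example changes the probability of each output event by a factor of at most $e^\alpha$. We use the loss $\min\{1,|\hat y-y|\}$ and the constant $\varepsilon_0$ of Theorem 3.5. A learner *learns* $\mathcal N^{\rm sc}$ if, for every distribution, with probability at least $2/3$ its loss exceeds the best loss in $\mathcal N^{\rm sc}$ by at most $\varepsilon_0$.

**Corollary B.1.** *Let $\rho$ be strongly bounded and not affine, let $0<\alpha\le1$, and let $R\le c\sqrt d$ for a small enough $c=c(\rho,\lambda)$.*

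1. *An improper $\alpha$-private learner learns $\mathcal N^{\rm sc}$ from $\tilde O(dR^2/\alpha)$ examples.*
2. *Any $\alpha$-private learner with outputs in $\mathcal N^{\rm sc}_\lambda$ needs $\Omega(d^{3/2}R/\alpha)$ examples, even for noiseless labels.*
3. *If $\lambda\ge\lambda_0$, the bound in item 2 is attained up to log factors.*

Without privacy, empirical risk minimization is proper and needs only $\tilde O(dR^2)$ examples [MC, Theorem 3.12]. So the factor $\sqrt d/R$ is paid only when both requirements are imposed.

*Proof.* Both reductions follow Beimel et al. (2010; 2014). For a finite class $\mathcal C$, the exponential mechanism (McSherry & Talwar, 2007) and Hoeffding's inequality give an $\alpha$-private learner with excess loss $\varepsilon_0/2$ relative to $\mathcal C$, using $O(\log|\mathcal C|/\alpha)$ examples. For every distribution, an $(\varepsilon_0/2)$-multicover contains a function whose loss is within $\varepsilon_0/2$ of the best in $\mathcal N^{\rm sc}$. Proposition 2.1 and Theorem 3.3 now give items 1 and 3.

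For item 2, suppose the learner uses $m$ examples, and let $g$ be its output on one fixed dataset. For every $U$, the learner succeeds on examples drawn from $\mathcal D_U$ and labeled by $f_U$. By privacy, $g$ has error at most $\varepsilon_0$ on this problem with probability at least $\frac23e^{-\alpha m}$. Averaging over $U$ and applying Theorem 3.5 with $\check R=O(R)$ gives
$$\tfrac23e^{-\alpha m}\le\exp\big(-\Omega(d^{3/2}R)\big).\qquad\square$$
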